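\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}

\title{Sharp Generalization Bounds for Stochastic Gradient Descent\\ on Convex Losses with Few Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent After $t$ steps of size $\eta$ on $n$ samples, the expected generalization error of SGD is $O(\eta t/n)$ for smooth convex losses, but it can be of order $\eta\sqrt t$ for non-smooth ones. We determine what happens for convex losses made of $P$ smooth pieces. We prove that $\eta\sqrt t$ is then replaced by its square $\eta^2t$, in any dimension and for any batch size, with $P$ entering only through a logarithm in the remaining terms. We also prove that $\eta^2t$ is attained by multi-pass SGD on a smooth convex loss plus a single hinge, i.e.\ with $P=2$. As a result, for every fixed $P\ge2$, the worst-case excess risk of optimally tuned multi-pass SGD is $\Theta(t^{-1/3}+n^{-1/2})$, a new rate between the smooth rate $n^{-1/2}$ and the non-smooth rate $t^{-1/4}+n^{-1/2}$. Further, with polynomially many pieces, full-batch gradient descent reaches the optimal excess risk, up to logarithms, in $n^{3/2}$ steps instead of $n^2$. The upper bounds come from a uniform convergence theorem for a ball centered at the output of a stable algorithm.
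\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\Theta\subseteq\R^d$ be closed and convex, let $f(\,\cdot\,;z)$ be a convex loss, and let $z_1,\dots,z_n$ be i.i.d.\ copies of a random variable $Z$ on $\mathcal Z$. A learner wants to minimize the first of the two functions
\[
F(\theta):=\E_Z[f(\theta;Z)],\qquad \hat F(\theta):=\frac1n\sum_{i=1}^nf(\theta;z_i),
\]
and runs stochastic gradient descent (SGD) on the second. We study the \emph{generalization error} $\Delta(\theta):=\hat F(\theta)-F(\theta)$ at its output, with no restriction on the dimension $d$.

Two cases are well understood through \emph{algorithmic stability} \cite{be02}. For smooth losses, $t$ steps of size $\eta$ give an expected error of $O(\eta t/n)$ \cite{hrs16}. For general Lipschitz losses the bound is $O(\eta\sqrt t+\eta t/n)$ \cite{bfgt20}, which is vacuous at the usual step size $\eta=1/\sqrt t$. The extra term reflects actual overfitting, both for full-batch gradient descent (GD) \cite{akl21,ssk24,liv24} and for multi-pass SGD \cite{vkl25}. However, the losses in these lower bounds involve a maximum of exponentially many (in $n$) affine functions, whereas the hinge loss has two pieces.

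Park, \c{S}im\c{s}ekli, and Erdogdu \cite{pse22} proposed to measure non-smoothness by the \emph{number of pieces} $P$. For losses with $\alpha$-strongly convex and smooth pieces, they covered the trajectories of SGD and obtained a bound of order $\sqrt{T\log(nP)/n}$, where $T$ is of order $\log n/(\alpha\eta)$. Their theorem allows non-convex losses, but several of their examples, such as support vector machines, are convex. For these, the bound says nothing once $T\ge n$, although a loss with one piece would still generalize by stability. This suggests the question that we study.
\begin{center}
\emph{Does a convex loss with a few pieces generalize like a smooth loss, or like an arbitrary non-smooth one?}
\end{center}
We show that it does neither. Our contributions are the following.
\begin{itemize}[noitemsep,leftmargin=10pt]
\item\textbf{Localization around a stable algorithm.} For a piecewise $\beta$-smooth convex loss, all points within distance $r$ of the output of a stable algorithm generalize, at an additional cost whose leading term is $\beta r^2$. Lipschitz continuity alone gives a cost linear in $r$.
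\item\textbf{Generalization bounds for SGD.} With the other parameters fixed and $t\ge n$, we obtain
\[
\big|\Delta(\theta^{(t)})\big|=O(\eta^2t)+\widetilde O\Big(\frac{\eta t}n\sqrt{\log (2P)}+\frac1{\sqrt n}\Big),
\]
both in expectation and with high probability. If the loss is $\alpha$-strongly convex, $t$ can be replaced by $n+1/(\alpha\eta)$, so no early stopping is needed.
\item\textbf{A matching lower bound with one hinge.} The term $\eta^2t$ is attained by the sum of a smooth convex loss and a hinge $\max\{0,a^\top\theta-o\}$, in dimension $d\le n$. In particular, with $\eta=1/\sqrt t$, such a sum can make SGD overfit by a constant within a constant number of epochs. This is impossible for either kind of summand alone.
\item\textbf{Optimal rates.} We identify the worst-case excess risk of tuned multi-pass SGD for every fixed $P\ge2$. We also improve the known guarantees for GD and for approximate empirical risk minimizers.
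\end{itemize}

\textbf{Notation and problem setup.} We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, $\cB_r(\theta)$ for the closed ball, and $\|Y\|_q=(\E|Y|^q)^{1/q}$ for a random variable $Y$. The letters $c,C$ stand for positive absolute constants that may change from line to line, and $n\ge2$. The symbol $\nabla f(\theta;z)$ denotes a fixed choice of subgradient.

Starting from a deterministic $\theta^{(0)}\in\Theta$, projected SGD with batch size $b$ computes
\[
\theta^{(j)}=\Pi_\Theta\big(\theta^{(j-1)}-\eta\nabla f_j(\theta^{(j-1)})\big),\qquad \bar\theta^{(t)}:=\frac1t\sum_{j=0}^{t-1}\theta^{(j)},
\]
where $f_j$ is the average of $f(\,\cdot\,;z_i)$ over the $j$-th batch of indices. The batches are independent of the data and follow one of two schemes. Under \emph{sampling with replacement}, all indices are i.i.d.\ uniform on $[n]$, and we set $\nu:=\log(2n)$. Under \emph{epoch sampling}, $b$ divides $n$, each epoch of $n/b$ steps uses every index once in an arbitrary order, and we set $\nu:=1$. GD is epoch sampling with $b=n$. Finally, for a strong convexity parameter $\alpha\ge0$, we define
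\[
\tau:=\min\{\eta t,1/\alpha\},\qquad\Lambda:=\min\big\{\sqrt P,\ \sqrt{\log(2P)}\,\log(2n)\big\}.
\]

\section{Main results}\label{sec:main}
Section~\ref{sec:local} develops the localization argument, which is not specific to SGD. Section~\ref{sec:upper} applies it to SGD, and Section~\ref{sec:lower} shows that the resulting bound is sharp.

\subsection{Localized uniform convergence: A ball around a stable algorithm}\label{sec:local}
We work with the following class of losses.
\begin{assumption}[Convexity and bounded gradients]\label{a:cvx}
For some $\alpha\ge0$ and $L>0$, all $\theta,\theta'\in\Theta$ and $z\in\mathcal Z$ satisfy $\|\nabla f(\theta;z)\|\le L$ and
$f(\theta';z)\ge f(\theta;z)+\nabla f(\theta;z)^\top(\theta'-\theta)+\frac\alpha2\|\theta'-\theta\|^2$.
\end{assumption}
\begin{assumption}[Piecewise smoothness]\label{a:pieces}
For each $z\in\mathcal Z$, the domain $\Theta$ has a partition into at most $P$ sets, on each of which $\nabla f(\,\cdot\,;z)$ is $\beta$-Lipschitz.
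\end{assumption}
The partition may depend on $z$, and its parts may have any shape. A maximum of $P$ convex $\beta$-smooth functions satisfies Assumption~\ref{a:pieces}. Examples include the worst case of a smooth convex loss over $P$ transformations of the input, and a smooth convex loss plus a $P$-class hinge loss.

Even for $P=1$, dimension-free uniform convergence over $\Theta$ fails \cite{fel16}. On a small ball, however, the loss is polyhedral up to second order.
\begin{lemma}\label{lem:tangent}
Suppose that Assumptions~\ref{a:cvx} \& \ref{a:pieces} hold. Given $z\in\mathcal Z$, $\xi\in\Theta$, and $\rho>0$, there is a maximum $\tilde f$ of at most $P$ affine $L$-Lipschitz functions such that $\tilde f(\xi)=f(\xi;z)$ and
\[
0\le f(\theta;z)-\tilde f(\theta)\le4\beta\rho^2\qquad\text{for all }\theta\in\Theta\cap\cB_\rho(\xi).
\]
\end{lemma}
\begin{proof}
In each piece that meets $\cB_\rho(\xi)$, choose a point $\theta_p$ of the ball, taking $\xi$ itself for the piece containing $\xi$. Let $\tilde f$ be the maximum of the tangents $f(\theta_p;z)+\nabla f(\theta_p;z)^\top(\theta-\theta_p)$. Convexity gives $\tilde f\le f(\,\cdot\,;z)$. It also gives, for a point $\theta$ of the ball lying in the $p$-th piece,
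\[
f(\theta;z)-\tilde f(\theta)\le\big(\nabla f(\theta;z)-\nabla f(\theta_p;z)\big)^\top(\theta-\theta_p)\le4\beta\rho^2.\qedhere
\]
\end{proof}
Lemma~\ref{lem:tangent} yields uniform convergence up to $O(\beta\rho^2)$ on a ball with a \emph{fixed} center. We need the same conclusion when the center is computed from the data.
\begin{definition}
A map $\phi:\mathcal Z^n\to\Theta$ is ``$s$-stable'' if replacing one of its arguments moves its value by at most $s$ in norm.
\end{definition}
\begin{theorem}\label{thm:local}
Suppose that Assumptions~\ref{a:cvx} \& \ref{a:pieces} hold and $\phi=\phi(z_1,\dots,z_n)$ is $s$-stable for some $s>0$. Then, for any $r>0$ and $q\ge1$,
\[
\bigg\|\sup_{\theta\in\Theta\cap\cB_r(\phi)}\big|\Delta(\theta)-\Delta(\phi)\big|\bigg\|_q\le C\beta r^2+CL\big(\Lambda+\sqrt q\big)\Big(\frac r{\sqrt n}+s\sqrt q\Big).
\]
\end{theorem}
\textbf{Remark.} The closest earlier argument is that of \cite{als22}, who treat generalized linear losses by uniform convergence on a ball around a deterministic trajectory. A deterministic center is not enough here. Its distance to $\phi$ can be of order $s\sqrt n$, which would cost $\beta s^2n$, and this is a constant at the relevant scale $s=1/\sqrt n$. A general framework for stable data-dependent hypothesis sets is given in \cite{fgk19}. The feature of Theorem~\ref{thm:local} is that it is quadratic in $r$ while remaining linear in $s$, up to the term $r/\sqrt n$.

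The proof uses a different center for each part of the sample. $i)$ We split the sample into blocks of size about $m$ and average $\phi$ over the samples in one block. The result is independent of that block and lies at distance about $s\sqrt m$ from $\phi$. $ii)$ On that block, Lemma~\ref{lem:tangent} gives an error of order $\beta\rho^2+\Lambda L\rho/\sqrt m$ with $\rho=r+s\sqrt m$. $iii)$ We choose $m\approx r^2/s^2$. Blockwise conditional expectations are also used, for a different purpose, in \cite{bkz20}. The details are in Appendix~\ref{pf:local}.

\subsection{Upper bound: SGD on piecewise smooth convex losses}\label{sec:upper}
SGD need not be stable on a non-smooth loss, but it stays close to an algorithm that is. Let $\phi^{(0)}:=\theta^{(0)}$ and take proximal steps on the same batches,
\begin{equation}\label{eq:prox}
\phi^{(j)}:=\argmin_{\theta\in\Theta}\Big\{f_j(\theta)+\frac1{2\eta}\|\theta-\phi^{(j-1)}\|^2\Big\}.
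\end{equation}
This sequence has the stability that SGD has on smooth losses, and $\|\theta^{(t)}-\phi^{(t)}\|^2\le3L^2\eta\tau$ (Lemma~\ref{lem:prox}). We apply Theorem~\ref{thm:local} around it, under one more condition taken from \cite{pse22}.
\begin{assumption}[Bounded deviation]\label{a:bdd}
$|f(\theta;z)-f(\theta;z')|\le B$ for all $\theta\in\Theta$ and $z,z'\in\mathcal Z$.
\end{assumption}
\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{a:cvx}--\ref{a:bdd} hold and $\alpha\eta\le1$. Consider either sampling scheme, any batch size, and any $t\ge1$, and let $\theta$ be $\theta^{(t)}$ or $\bar\theta^{(t)}$. Then
\[
\E|\Delta(\theta)|\le CL^2\min\big\{\beta\eta\tau,\sqrt{\eta\tau}\big\}+C\Lambda L^2\Big(\frac\tau n+\nu\eta\Big)+\frac B{\sqrt n}.
\]
Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\Delta(\theta)|\le CL^2\min\big\{\beta\eta\tau,\sqrt{\eta\tau}\big\}+C\Lambda L^2\Big(\frac\tau n+\eta\Big)\log^3\frac{2n}\delta+CB\sqrt{\frac{\log(2/\delta)}n}.
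\]
\end{theorem}
\textbf{Remark.} For $\alpha=0$, the term $\sqrt{\eta\tau}=\eta\sqrt t$ is the one in \cite{bfgt20}, and the new term is $\beta\eta\tau=\beta\eta^2t$. It depends on neither $P$ nor $\delta$. For $\alpha>0$, we have $\tau\le1/\alpha$, so the bound does not diverge with $t$. It improves as $\eta$ decreases, while the bound of \cite{pse22} deteriorates. The proof is given in Appendix~\ref{pf:upper}.

\subsection{Lower bound: A smooth convex loss plus one hinge}\label{sec:lower}
For $P=1$ and $\eta\le1/\beta$, stability bounds have no term in $\eta\tau$ \cite{hrs16}. The next result shows that this term appears at full size as soon as $P=2$.
\begin{theorem}\label{thm:lower}
Let $L,R,\beta,\eta>0$ and $0\le\alpha\le\min\{\beta/2,L/(4R)\}$. Consider either sampling scheme, and suppose that $n\ge C$ and $\tau\ge C\nu\eta n$. Let $r:=\min\{L\sqrt{\eta\tau},R\}$. Then there are $d\le n$, a distribution on a finite set $\mathcal Z$, and a loss satisfying Assumptions~\ref{a:cvx}--\ref{a:bdd} on $\Theta=\cB_R(0)$ with $B=2LR$, for which SGD started at $0$ satisfies
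\[
F(\theta^{(t)})-\hat F(\theta^{(t)})\ge c\min\{\beta r^2,Lr\}\quad\text{and}\quad F(\theta^{(t)})-F(0)\ge c\min\{\beta r^2,Lr\}
\]
with probability at least $9/10$. If $\alpha=0$, the second inequality also holds for $\bar\theta^{(t)}$. The loss can be chosen as follows, where each $h(\,\cdot\,;z)$ is $\alpha$-strongly convex and $\beta$-smooth.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $b=1$, then $f(\theta;z)=h(\theta;z)+\max\{0,a_z^\top\theta-o_z\}$, so that $P=2$.
\item For any $b$, the function $f-h$ is a maximum of at most $n$ affine functions that do not depend on $z$, so that $P\le n$.
\end{enumerate}
On the event above, SGD only visits points where the loss is differentiable.
\end{theorem}
\textbf{Remark.} Take $L=R=\beta=1$, $\alpha=0$, epoch sampling with $b=1$, $t=\lceil Cn\rceil$, and $\eta=1/\sqrt t$. Then both errors are $\Omega(1)$. This is the rapid overfitting found in \cite{vkl25}, with two pieces in place of $e^{\Omega(n)}$, and a constant number of epochs in place of two. For $\alpha>0$, the loss in $(i)$ belongs to the class of \cite{pse22} with $P=2$. Choosing $\alpha=\eta=c/\sqrt n$ shows that generalization can indeed fail when their parameter $T$ is of order $n\log n$, even for convex losses.

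The construction has three parts. $i)$ A smooth term of negligible size records the training set and then gives a tiny push in a direction $u\in\{0,1\}^k$ that encodes it. $ii)$ The hinges amplify this push to length $\Omega(r)$. $iii)$ A smooth penalty, which vanishes on the training set, charges unseen samples for moving along $u$. This outline follows \cite{akl21,ssk24,liv24,vkl25}, and the penalty is a variant of Feldman's function \cite{fel16}. The new part is the amplifier. Each coordinate of $u$ controls three hinges in $\R^3$, carried by three different samples. They are idle until pushed, and then run a perceptron with a small margin, in whatever order the samples arrive. See Appendix~\ref{pf:lower} for the proof.

The two theorems together determine the worst-case generalization error.
\begin{corollary}\label{cor:gap}
Fix $P\ge2$, and let $L=1$, $B=2$, $\beta\ge1$, $0\le\alpha\le1/4$, $b=1$, and $\theta^{(0)}=0$. If $n\ge C$ and $C\nu\eta n\le\tau\le\sqrt n$, then
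\[
\sup\E\big|\Delta(\theta^{(t)})\big|\asymp\min\big\{\beta\eta\tau,\sqrt{\eta\tau}\big\}+\frac1{\sqrt n}
\]
up to factors depending only on $P$. The supremum is over all dimensions, distributions, and losses satisfying Assumptions~\ref{a:cvx}--\ref{a:bdd} on the unit ball.
\end{corollary}

\section{Applications}\label{sec:app}
We now turn the bounds into statements about the excess risk. The proofs are in Appendix~\ref{pf:app}.

\subsection{Optimally tuned SGD and gradient descent}
Let $\Theta$ be the unit ball, $\theta^{(0)}=0$, $L=1$, and $\alpha=0$. We define
\[
\mathcal E_P(n,t):=\inf_{\eta>0}\ \sup\ \Big\{\E F(\bar\theta^{(t)})-\min_\Theta F\Big\},
\]
where the supremum is over all dimensions, distributions, and losses satisfying Assumptions~\ref{a:cvx} \& \ref{a:pieces}.
\begin{theorem}\label{thm:tuned}
Let $\beta\ge1$, $n\ge C$, $t\ge Cn\log n$, and $\varepsilon_t:=\min\{(\beta/t)^{1/3},t^{-1/4}\}$. For SGD with replacement and $b=1$, and also for GD, we have
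\[
c\Big(\varepsilon_t+\frac1{\sqrt n}\Big)\le\mathcal E_P(n,t)\le C\Big(\varepsilon_t+\sqrt{\frac\Lambda n}\Big).
\]
The upper bound holds for every $P$. The lower bound holds for $P\ge2$ in the case of SGD, and for $P\ge n$ in the case of GD.
\end{theorem}
For $\beta=1$, multi-pass SGD therefore has three distinct rates:
\[
\underbrace{n^{-1/2}}_{P=1\ \text{\cite{hrs16}}},\qquad\underbrace{t^{-1/3}+n^{-1/2}}_{\text{any fixed }P\ge2},\qquad\underbrace{t^{-1/4}+n^{-1/2}}_{P\text{ unrestricted \cite{bfgt20,vkl25}}}.
\]
The middle rate persists for $P=\mathtt{poly}(n)$, up to a logarithmic factor on $n^{-1/2}$. Further, the rate $t^{-1/4}$ requires $\Lambda=\Omega(n/\sqrt t)$, i.e.\ $\log P=\widetilde\Omega(n^2/t)$. In this sense, the large number of pieces in the earlier lower bounds cannot be avoided.

On general convex Lipschitz losses, reaching excess risk $\varepsilon$ with a dimension-free sample size takes $\Omega(\varepsilon^{-4})$ steps of GD \cite{akl21}, or of any full-batch method \cite{ackl21}. By Theorem~\ref{thm:tuned}, $O(\varepsilon^{-3})$ steps and $\widetilde O(\varepsilon^{-2})$ samples suffice when there are polynomially many $1$-smooth pieces. For GD with this sample size, the exponent $3$ is optimal.

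\subsection{Approximate empirical risk minimizers}
Theorem~\ref{thm:local} also gives a guarantee that does not depend on the optimizer.
\begin{theorem}\label{thm:erm}
Suppose that Assumptions~\ref{a:cvx} \& \ref{a:pieces} hold with $\alpha>0$. For $\varepsilon>0$, let $\Theta_\varepsilon:=\{\theta\in\Theta:\hat F(\theta)\le\min_\Theta\hat F+\varepsilon\}$. Then
\[
\E\sup_{\theta\in\Theta_\varepsilon}F(\theta)-\min_\Theta F\le C\Big(1+\frac\beta\alpha\Big)\varepsilon+\frac{C\Lambda^2L^2}{\alpha n}.
\]
\end{theorem}
For general strongly convex losses, the dependence on $\varepsilon$ is of order $L\sqrt{\varepsilon/\alpha}$ \cite{ssss09}. A linear dependence is known for regularized generalized linear models \cite{sss08}. Theorem~\ref{thm:erm} obtains it for non-smooth losses without any linear structure.

\section{Discussions}
\textbf{Extension to non-smooth regularizers.} A term that does not depend on $z$ cancels in $\Delta$. Hence, in Theorem~\ref{thm:upper}, it is enough that $f$ satisfies Assumptions~\ref{a:cvx} \& \ref{a:bdd} and that $f$ minus such a term satisfies Assumption~\ref{a:cvx} (with $\alpha=0$) and Assumption~\ref{a:pieces}. For instance, the pieces of an $\ell_1$ penalty do not count towards $P$. By Theorem~\ref{thm:lower}$(ii)$, the term $\beta\eta\tau$ is sharp for smooth losses with a polyhedral regularizer, at every batch size.

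\textbf{Extension to varying step sizes.} The proof of Lemma~\ref{lem:prox} treats one step at a time. It therefore applies to data-independent steps $\eta_j\le1/\alpha$, with weights $c_j=\eta_j\prod_{i=j}^t(1+\alpha\eta_i)^{-1}$ and squared radius $3L^2\sum_j\eta_jc_j$. Theorem~\ref{thm:local} can then be used without change.

\textbf{Limitations.} We prove sharpness only when $\tau/\eta\ge C\nu n$. For shorter horizons, the covering bound of \cite{pse22} can be smaller than ours, and unlike ours it applies to non-convex losses. For $b>1$, our lower bound uses up to $n$ pieces, and we do not know whether one hinge per sample makes GD overfit at the same rate. We also do not know the optimal dependence on $P$ in the lower-order terms. Finally, as in \cite{akl21,liv24,vkl25}, the hard instance depends on $n$, $t$, and $\eta$. We have not optimized its constants.

\appendix
\section{Technical results}
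We use the following published facts. Here $\sigma_i,\sigma_{ip}$ are independent random signs.
\begin{enumerate}[label=(T\arabic*),leftmargin=28pt]
\item\label{t:bd} \emph{Efron--Stein and bounded differences} \cite[Ch.~3 \& 6]{blm13}. Let $G$ be a vector-valued function of $m$ independent variables that moves by at most $s$ when one variable is replaced. Then $\E\|G-\E G\|^2\le ms^2/2$. If $G$ is real-valued, then also $\|G-\E G\|_q\le Cs\sqrt{qm}$ for all $q\ge1$.
\item\label{t:maurer} \emph{Vector contraction} \cite{mau16}. If $g_1,\dots,g_m:\R^P\to\R$ are $1$-Lipschitz and $\mathcal V\subset(\R^P)^m$ is bounded, then $\E\sup_{v\in\mathcal V}\sum_i\sigma_ig_i(v_i)\le\sqrt2\,\E\sup_{v\in\mathcal V}\sum_{i,p}\sigma_{ip}v_{ip}$.
\item\label{t:sudakov} \emph{Dual Sudakov inequality} \cite[Sec.~3.3]{lt91}. Let $\|\cdot\|_*$ be a seminorm on $\R^d$ and $G\sim N(0,I_d)$. Then $\cB_\rho(0)$ has an $\varepsilon$-cover in $\|\cdot\|_*$ whose log-cardinality is at most $C(\rho\,\E\|G\|_*/\varepsilon)^2$.
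\item\label{t:dudley} \emph{Truncated Dudley integral} \cite{sst10}. If $\mathcal V\subseteq\cB_D(0)\subset\R^m$ has Euclidean covering numbers $\mathcal N(\varepsilon)$, then $\E\sup_{v\in\mathcal V}\sum_i\sigma_iv_i\le C\varepsilon_0\sqrt m+C\int_{\varepsilon_0}^D\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$ for all $\varepsilon_0\in(0,D]$.
\item\label{t:bkz} \emph{Uniform stability} \cite{bkz20}. Suppose that the loss takes values in $[0,B]$, and that replacing one sample changes the loss of the output $\phi$ at any $z$ by at most $\gamma$. Then, with probability at least $1-\delta$, $|\Delta(\phi)|\le C\gamma\log(2n)\log(2/\delta)+CB\sqrt{\log(2/\delta)/n}$.
\end{enumerate}
The next lemma is also known \cite{be02,fv18}. We include its short proof.
\begin{lemma}\label{lem:stable}
Under Assumption~\ref{a:cvx}, an $s$-stable $\phi$ satisfies $|\E\Delta(\phi)|\le2Ls$. If Assumption~\ref{a:bdd} also holds, then $\E|\Delta(\phi)|\le4Ls+B/\sqrt n$.
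\end{lemma}
\begin{proof}
Let $\phi^i$ be the output with $z_i$ replaced by an independent copy $z_i'$, and let $g_i:=\E_{z_i'}[f(\phi^i;z_i)-F(\phi^i)]$. Write $\E_i$ for the expectation over $z_i$. Then $|\Delta(\phi)-\frac1n\sum_ig_i|\le2Ls$ and $\E_ig_i=0$, which gives the first claim. For $i\ne j$, we have $\E[g_ig_j]=\E[(g_i-\E_jg_i)(g_j-\E_ig_j)]\le(2Ls)^2$. Since $|g_i|\le B$, it follows that $\E(\frac1n\sum_ig_i)^2\le B^2/n+4L^2s^2$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:main}}
\subsection{Proof of Theorem~\ref{thm:local}}\label{pf:local}
For $I\subseteq[n]$, $\xi\in\Theta$, and $\rho>0$, define
\[
\Delta_I(\theta):=\frac1{|I|}\sum_{i\in I}f(\theta;z_i)-F(\theta),\qquad W_I(\xi,\rho):=\sup_{\theta\in\Theta\cap\cB_\rho(\xi)}|\Delta_I(\theta)-\Delta_I(\xi)|.
\]
We first treat a fixed center.
\begin{lemma}\label{lem:fixed}
For deterministic $\xi,\rho$ and any $q\ge1$, we have $\|W_I(\xi,\rho)\|_q\le8\beta\rho^2+C(\Lambda+\sqrt q)L\rho/\sqrt{|I|}$.
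\end{lemma}
\begin{proof}
Let $m=|I|$. Replacing one sample changes $W_I$ by at most $2L\rho/m$, so by \ref{t:bd} it is enough to bound $\E W_I$. Symmetrization gives
\[
\E W_I\le\frac2m\,\E\sup_{\theta\in\Theta\cap\cB_\rho(\xi)}\Big|\sum_{i\in I}\sigma_i\big(f(\theta;z_i)-f(\xi;z_i)\big)\Big|.
\]
Condition on the samples, and replace each $f(\,\cdot\,;z_i)$ by the function $\tilde f_i$ from Lemma~\ref{lem:tangent}. This changes the right-hand side by at most $8\beta\rho^2$. Let $a_{i1},\dots,a_{iP}$ be the slopes of $\tilde f_i$, with repetitions if needed, and let $v_i(e):=\tilde f_i(\xi+e)-\tilde f_i(\xi)$. Since $v(0)=0$ and the signs are symmetric, dropping the absolute value costs a factor of two. It remains to show that
\[
M:=\E_\sigma\sup_{\|e\|\le\rho}\sum_{i\in I}\sigma_iv_i(e)\le C\Lambda L\rho\sqrt m.
\]
Each $v_i(e)$ is a $1$-Lipschitz function of $(a_{ip}^\top e)_{p\in[P]}$. Thus \ref{t:maurer} gives $M\le\sqrt2\rho\,\E\|\sum_{i,p}\sigma_{ip}a_{ip}\|\le L\rho\sqrt{2mP}$.

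For the other term in $\Lambda$, let $\|e\|_*^2:=\sum_i\max_p(a_{ip}^\top e)^2$. Then $\|v(e)-v(e')\|\le\|e-e'\|_*$ and $\|v(e)\|\le L\rho\sqrt m$. The bound on a maximum of $P$ Gaussians gives $\E\|G\|_*^2\le CmL^2\log(2P)$. By \ref{t:sudakov}, the set $\{v(e):\|e\|\le\rho\}$ satisfies $\sqrt{\log\mathcal N(\varepsilon)}\le CL\rho\sqrt{m\log(2P)}/\varepsilon$. Applying \ref{t:dudley} with $\varepsilon_0=L\rho$ and $D=L\rho\sqrt m$ gives $M\le CL\rho\sqrt{m\log(2P)}\log(2m)$.
\end{proof}

We now prove the theorem. The supremum in its statement never exceeds $2Lr$, which suffices if $r<s\sqrt q$. Otherwise, let
\[
m:=\min\big\{n,\lfloor r^2/(qs^2)\rfloor\big\}\ge1,\qquad\text{so that}\qquad s\sqrt{qm}\le r\quad\text{and}\quad\frac r{\sqrt m}\le\frac r{\sqrt n}+s\sqrt{2q}.
\]
Partition $[n]$ into blocks $I$ with $m\le|I|\le2m$. Since $\Delta$ is a convex combination of the $\Delta_I$, it is enough to prove the bound for one $\Delta_I$.

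Let $\xi:=\E[\phi\mid z_i:i\notin I]$, which lies in $\Theta$ by convexity, and let $D:=\|\phi-\xi\|$. Condition on the samples outside $I$. By \ref{t:bd}, the second moment of $D$ is at most $ms^2$. Further, $D$ changes by at most $s$ when a sample in $I$ is replaced. Using \ref{t:bd} again, we get $\|D\|_{6q}\le Cs\sqrt{qm}$. Hence the deterministic number $\rho:=\|r+D\|_{6q}$ is at most $Cr$.

The ball $\cB_{r+D}(\xi)$ contains $\cB_r(\phi)$, and $W_I$ is non-decreasing in the radius. Therefore
\begin{equation}\label{eq:peel}
\sup_{\theta\in\Theta\cap\cB_r(\phi)}|\Delta_I(\theta)-\Delta_I(\phi)|\le2W_I(\xi,\rho)+2\sum_{k\ge1}W_I(\xi,2^k\rho)\,\mathbf 1\{r+D>2^{k-1}\rho\}.
\end{equation}
The center $\xi$ is independent of the samples in $I$. So Lemma~\ref{lem:fixed}, applied conditionally, gives for all $k\ge0$
\[
\|W_I(\xi,2^k\rho)\|_{2q}\le4^kA,\qquad A:=C\beta r^2+C(\Lambda+\sqrt q)Lr/\sqrt m.
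\]
By Markov's inequality, $\mathbb P(r+D>2^{k-1}\rho)^{1/(2q)}\le8^{1-k}$. By H\"older's inequality, the $q$-norm of \eqref{eq:peel} is at most $2A+2A\sum_{k\ge1}4^k8^{1-k}=18A$. Substituting the bound on $r/\sqrt m$ proves Theorem~\ref{thm:local}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
Let $w_{ji}$ be the fraction of the $j$-th batch taken by the index $i$, and define
\[
c_j:=\eta(1+\alpha\eta)^{-(t-j+1)},\qquad\omega_i^{(t)}:=\sum_{j=1}^tc_jw_{ji}.
\]
The weights $c_j$ are non-decreasing in $j$, are at most $\eta$, and sum to at most $\tau$. The recursion below is in the spirit of \cite{bfgt20}, who compare two runs of SGD.
\begin{lemma}\label{lem:prox}
Suppose that Assumption~\ref{a:cvx} holds and $\alpha\eta\le1$. For any fixed batches, $\|\theta^{(t)}-\phi^{(t)}\|^2\le3L^2\eta\tau$, and replacing $z_i$ moves $\phi^{(t)}$ by at most $2L\omega_i^{(t)}$.
\end{lemma}
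\begin{proof}
The projection is non-expansive, and the objective in \eqref{eq:prox} is $(\alpha+1/\eta)$-strongly convex. Hence, for all $u\in\Theta$,
\begin{align}
\|\theta^{(j)}-u\|^2&\le(1-\alpha\eta)\|\theta^{(j-1)}-u\|^2-2\eta\big(f_j(\theta^{(j-1)})-f_j(u)\big)+\eta^2L^2,\label{eq:explicit}\\
(1+\alpha\eta)\|\phi^{(j)}-u\|^2&\le\|\phi^{(j-1)}-u\|^2-\|\phi^{(j)}-\phi^{(j-1)}\|^2+2\eta\big(f_j(u)-f_j(\phi^{(j)})\big).\label{eq:implicit}
\end{align}
Let $D_j:=\|\theta^{(j)}-\phi^{(j)}\|^2$ and $E_j:=\|\theta^{(j-1)}-\phi^{(j)}\|^2$. Add \eqref{eq:explicit} with $u=\phi^{(j)}$ to \eqref{eq:implicit} with $u=\theta^{(j-1)}$. The function values cancel, leaving $D_j+2\alpha\eta E_j\le D_{j-1}+\eta^2L^2$. Since $D_j\le2E_j+2\eta^2L^2$ and $\alpha\eta\le1$, we get $(1+\alpha\eta)D_j\le D_{j-1}+3\eta^2L^2$. Thus $D_t\le3L^2\eta\sum_jc_j$, which is the first claim.

Let primes denote the run with $z_i$ replaced, and let $e_j:=\phi^{(j)}-\phi'^{(j)}$. Add \eqref{eq:implicit} with $u=\phi'^{(j)}$ to its primed version with $u=\phi^{(j)}$. Since $f_j-f_j'$ is $2Lw_{ji}$-Lipschitz, this gives
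\[
2(1+\alpha\eta)\|e_j\|^2\le2e_{j-1}^\top e_j+4\eta Lw_{ji}\|e_j\|.
\]
Thus $(1+\alpha\eta)\|e_j\|\le\|e_{j-1}\|+2\eta Lw_{ji}$, and the second claim follows.
\end{proof}
If $\theta=\theta^{(t)}$, let $\phi:=\phi^{(t)}$ and $\omega_i:=\omega_i^{(t)}$. If $\theta=\bar\theta^{(t)}$, let $\phi$ and $\omega_i$ be the corresponding averages over the times $0,\dots,t-1$. In both cases, given the batches, $\|\theta-\phi\|\le r:=L\sqrt{3\eta\tau}$, and $\phi$ is $s$-stable with $s:=2L(\omega+\eta)$, where $\omega:=\max_i\omega_i$.

We next bound $\omega$. Under epoch sampling, an epoch contributes at most one term $c_j/b$ to $\omega_i^{(t)}$. Except in the last two epochs, this $c_j$ is at most the mean of the weights over the following epoch, which has $n/b$ steps. Hence $\omega\le\tau/n+2\eta$.

Under sampling with replacement, $\omega_i^{(t)}/\eta$ is a sum of independent $[0,1]$-valued variables, with mean at most $\tau/(\eta n)$. Using $e^x\le1+2x$ on $[0,1]$, and Jensen's inequality for the averaged iterate, we get $\E e^{\omega/\eta}\le ne^{2\tau/(\eta n)}$. Hence $\E\omega\le2\tau/n+\eta\log n$, and $\omega\le2\tau/n+\eta\log(3n/\delta)$ with probability at least $1-\delta/3$.

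Now let $Y:=|\Delta(\theta)-\Delta(\phi)|$. We always have $Y\le2Lr$, and $r/\sqrt n\le L(\tau/n+\eta)$. Conditionally on the batches, Theorem~\ref{thm:local} gives
\[
\|Y\|_q\le C\min\{\beta r^2,Lr\}+C\Lambda L^2q\,(\omega+\tau/n+\eta).
\]
Taking $q=1$, adding the bound of Lemma~\ref{lem:stable}, and averaging over the batches proves the first inequality of the theorem.

For the second, take $q=\log(3/\delta)$, so that $Y\le e\|Y\|_q$ with probability at least $1-\delta/3$. To bound $|\Delta(\phi)|$, apply \ref{t:bkz} at level $\delta/3$ to the loss $f(\theta;z)-\inf_{z'}f(\theta;z')$. This loss has the same $\Delta$, takes values in $[0,B]$, and is $2L$-Lipschitz, so we may take $\gamma=2Ls$. A union bound over the three events finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
We prove both parts together. The constant $C$ in the hypotheses is taken large enough for the numerical inequalities below.

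\textbf{Step 1: Parameters.} Let $H:=\lfloor\tau/(2\eta)\rfloor$, $t_0:=t-H$, $t_1:=t_0+\lfloor H/2\rfloor$, and $\gamma:=1-\alpha\eta$. Then $t_0\ge H$, the ratio $H/(\nu n)$ is large, and $\gamma^H\ge1-\alpha\eta H\ge1/2$. Set
\[
N:=\lfloor n/2^{26}\rfloor,\quad K:=2^9N,\quad k:=2^{12}K\le\frac n{32},
\]
\[
\varepsilon:=\sqrt{\frac{100n}H}\le\frac12,\quad\lambda:=\min\Big\{\frac L8,\frac R{\eta\sqrt H}\Big\},\quad X:=\frac{2\eta\lambda}\varepsilon.
\]
Among the words of length $K$ over $2^{12}$ letters, the fraction that agree with a given word in at least $N$ places is at most $\binom KN2^{-12N}\le(e/8)^N<2^{-N}$. We can therefore select $2^N$ words greedily and encode each letter by a standard basis vector. This gives vectors $u_V\in\{0,1\}^k$, indexed by $V\subseteq[N]$, such that
\begin{equation}\label{eq:code}
\|u_V\|^2=K,\qquad u_V^\top u_{V'}\le N\quad\text{for }V\ne V'.
\end{equation}

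\textbf{Step 2: The loss.} Write $\theta=(w,y,x,\mu)$, where $w,y,x\in\R^k$ and $\mu=(\mu_0,\dots,\mu_N)$, so that $d=3k+N+1\le n$. We call $(w_v,y_v,x_v)$ the \emph{cell} $v\in[k]$. Each cell has three linear forms, one \emph{trigger} and two \emph{drivers}:
\[
w_v+\tfrac12y_v,\qquad y_v-\varepsilon x_v,\qquad-y_v-\varepsilon x_v.
\]
Let $\mathcal A$ be the set of the $3k$ vectors $a$ that represent these forms. A sample $z=(a,\ell)$ is uniform on $\mathcal A\times[n]$, and we call $\ell$ its \emph{label}. With offsets $o_a>0$ chosen below, the losses for the two parts are
\[
(i)\quad f(\theta;z):=h_\ell(\theta)+\lambda\max\{0,a^\top\theta-o_a\},\qquad(ii)\quad f(\theta;z):=h_\ell(\theta)+\lambda\max_{a'\in\mathcal A}\max\{0,a'^\top\theta-o_{a'}\}.
\]
The smooth part is
\[
h_\ell(\theta):=\frac\alpha2\|\theta\|^2+\Gamma\big(\dist(x,\mathcal C_\ell)\big)+m_\ell(\theta).
\]

The second term of $h_\ell$ is the \emph{penalty}. Here $\Gamma(0)=0$ and $\Gamma'(s)=\min\{\beta s,L\}/4$, so that $\Gamma(s)\ge\min\{\beta s^2,Ls\}/8$. For $\ell>N$ we set $\mathcal C_\ell:=\R^k$, and for $\ell\le N$,
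\[
\mathcal C_\ell:=\big\{x:u_V^\top x\le NX\text{ for all }V\subseteq[N]\text{ with }\ell\notin V\big\}.
\]
The penalty is a Moreau envelope of $\frac L4\dist(\,\cdot\,,\mathcal C_\ell)$. Hence it is convex, $L/4$-Lipschitz, and $\beta/4$-smooth.

The last term of $h_\ell$ is the \emph{memory}. Fix $0<\zeta\le\min\{L/4,R/(2\eta t)\}$, to be made small in Step~6, and let $\kappa:=\zeta/4$. We set
\[
m_\ell(\theta):=-\kappa\big(\mu_0+\mu_\ell\mathbf 1\{\ell\le N\}\big)+\kappa'\psi(\theta),
\]
with $\psi$ and $\kappa'$ as follows. The sequence $\bar\mu_0^{(j)}:=\kappa\eta\sum_{i=0}^{j-1}\gamma^i$ is strictly increasing. Let $\chi$ be the increasing affine function with $\chi(\bar\mu_0^{(t_0-1)})=-2$ and $\chi(\bar\mu_0^{(t_0)})=N+2$. For $V\subseteq[N]$, define the affine \emph{score}
\[
S_V(\theta):=\chi(\mu_0)-\frac{3b}{\kappa\eta\gamma^t}\sum_{\ell\in[N]\setminus V}\mu_\ell-|V|-\frac{u_V^\top w}{8R\sqrt K}.
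\]
Let $\psi$ be the convolution of $\max\{0,\max_VS_V\}$ with a smooth symmetric probability density of small compact support. Then $\psi$ is convex, Lipschitz with some constant $L_\psi$, and has a Lipschitz gradient. We take the support so small that the following holds: near any point where one of the functions $0$, $S_V$ exceeds all the others by at least $1/2$, $\psi$ equals that function. Next, choose $\kappa'>0$ so small that
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\kappa'\psi$ is $\zeta/2$-Lipschitz and $\beta/4$-smooth;
\item moving $\mu$ by at most $\eta t\kappa'L_\psi$ changes each score by at most $1/8$;
\item the \emph{push} $\pi:=\eta\kappa'/(8R\sqrt K)$ is at most $\eta\lambda/(16H)$.
\end{enumerate}
Then $m_\ell$ is convex and $\zeta$-Lipschitz, and $m_\ell(0)=0$. Adding up the terms, $h_\ell$ is $\alpha$-strongly convex and $\beta$-smooth, and $f$ has subgradients of norm at most $L$ on $\Theta$. Also $f(0;z)=0$, so Assumption~\ref{a:bdd} holds with $B=2LR$.

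It remains to choose the offsets. If we prescribe the samples used at each of the $t$ steps, together with the affine piece used at each step, then the iterates do not depend on the offsets. There are finitely many such prescriptions. So we can choose $(o_a)\in(0,\pi)^{\mathcal A}$ outside finitely many hyperplanes, in such a way that the numbers $0$ and $a^\top\theta-o_a$, $a\in\mathcal A$, are distinct at all of these iterates. Hence SGD never meets a tie between pieces.

We call $a$ \emph{violated} if $a^\top\theta>o_a$, and say that it \emph{fires} in a step if that step uses the gradient $\lambda a$. Only a violated form can fire, and at most one fires per step. A form is \emph{available} if it occurs in the training set in part $(i)$. In part $(ii)$, all forms are available.

\textbf{Step 3: A good event.} Let $V^*$ be the set of labels in $[N]$ that occur in the training set, and let $u^*:=u_{V^*}$. Call the $K$ cells in the support of $u^*$ \emph{selected}. Inside the steps $t_0+2,\dots,t_1$, fix $M\ge H/(12n)$ disjoint windows of $5n$ consecutive steps. A window is \emph{full} for a cell if each available form of that cell is drawn during it. Consider the following events.
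\begin{enumerate}[label=(E\arabic*),noitemsep,leftmargin=28pt]
\item\label{e1} Every index in $[n]$ is used in the first $t_0$ steps.
\item\label{e2} $|[N]\setminus V^*|\ge N/4$.
\item\label{e3} In at least $K/2$ selected cells, all three forms are available.
\item\label{e4} (Part $(i)$ only.) Every cell has at least $M/2$ full windows.
\end{enumerate}
Under epoch sampling, \ref{e1} and \ref{e4} always hold. Under sampling with replacement, \ref{e1} fails with probability at most $ne^{-H/n}$. Given the training set, the windows are independently full for a given cell, each with probability at least $1-3e^{-5}>0.97$. By Hoeffding's inequality, \ref{e4} fails with probability at most $ke^{-M/3}$.

Each label is missing from the training set with probability at least $1/3$, and these events are pairwise negatively correlated. By Chebyshev's inequality, \ref{e2} fails with probability at most $36/N$. The forms in the training set are independent of the labels, and a given form is missing with probability at most $e^{-n/(3k)}\le e^{-10}$. By Markov's inequality, \ref{e3} fails with probability at most $6e^{-10}$. Thus all four events hold with probability at least $9/10$, and we assume them from now on.

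\textbf{Step 4: The trajectory.} We show by induction on $j\le t$ that no projection has acted up to time $j$, and that
\begin{equation}\label{eq:inv}
\|\theta^{(j)}\|<R,\qquad0\le x^{(j)}\le Xu^*\ \text{ coordinatewise}.
\end{equation}
This is true at $j=0$. We first identify the gradients at all times up to which the claim holds, and then check \eqref{eq:inv} for the next unprojected iterate.

\emph{The penalty.} If $\ell\in V^*$ and $\ell\notin V$, then $V\ne V^*$, so $u_V^\top x\le NX$ by \eqref{eq:code} and \eqref{eq:inv}. Thus $x\in\mathcal C_\ell$ for every training label. The penalty and its gradient vanish on the training set.

\emph{The memory.} Let $\bar\mu^{(j)}$ be the value that $\mu^{(j)}$ would have if $\kappa'$ were $0$. Its coordinate $0$ is the sequence from Step~2, and $\|\mu^{(j)}-\bar\mu^{(j)}\|\le\eta t\kappa'L_\psi$. All coordinates of $\bar\mu^{(j)}$ are non-negative, and those in $[N]\setminus V^*$ are zero. By \ref{e1}, those in $V^*$ are at least $\kappa\eta\gamma^t/b$ once $j\ge t_0$.

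Evaluate the scores with $\bar\mu^{(j)}$ in place of $\mu^{(j)}$. Their last term is at most $1/8$ in absolute value. For $j<t_0$, every score is at most $-15/8$. For $j\ge t_0$, we have $S_{V^*}\ge15/8$, and for $V\ne V^*$,
\[
S_{V^*}-S_V\ge2|V^*\setminus V|+|V\setminus V^*|-\tfrac14\ge\tfrac34.
\]
By (b), the leading function still leads by at least $1/2$ at the true iterate. Hence $\nabla\psi(\theta^{(j)})$ is $0$ for $j<t_0$ and is $\nabla S_{V^*}$ for $j\ge t_0$.

\emph{The cells.} It follows that step $j$ acts on $(w,y,x)$ as follows. It multiplies by $\gamma$, it subtracts $\eta\lambda a$ if $a$ fires, and it adds $\pi u^*$ to $w$ if $j>t_0$. No form of a cell at the origin is violated. So all cells are zero up to time $t_0$, and unselected cells stay zero.

Fix a selected cell $v$. For $j\ge t_0$, let $g_j:=\gamma^{t_0-j}$, which is non-decreasing and lies in $[1,2]$, and rescale
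\[
(\tilde w,\tilde y,\tilde x):=\frac{g_j}{\eta\lambda}\big(w_v^{(j)},y_v^{(j)},x_v^{(j)}\big).
\]
In these coordinates the factor $\gamma$ disappears, and a firing of $a$ in step $j$ subtracts $g_ja$. By (c), all pushes together add at most $1/8$ to $\tilde w$.

From time $t_0+1$ until the trigger fires, we have $y_v=x_v=0$ and $w_v\ge\pi$. So the trigger is violated and the drivers are not. If the trigger fires in step $j$, it sets $\tilde y=-g_j/2$. We claim that from then on
\begin{equation}\label{eq:cell}
\tfrac12\le|\tilde y|\le g_j-\tfrac12\le\tfrac32,\qquad-2\le\tilde w\le-\tfrac78,\qquad0\le\tilde x\le2/\varepsilon,
\end{equation}
where $j$ now denotes the current time. This holds just after the trigger fires. While it holds, $\tilde w+\tilde y/2\le-1/8$, so the trigger is not violated again. The only driver that can be violated is the one with value $|\tilde y|-\varepsilon\tilde x$, and this requires $\tilde x\le3/(2\varepsilon)$. If it fires in step $j$, the sign of $\tilde y$ flips and $|\tilde y|$ becomes $g_j-|\tilde y|\in[\frac12,g_j-\frac12]$. At the same time $\tilde x$ increases by $\varepsilon g_j\in[\varepsilon,2\varepsilon]$, so it stays at most $3/(2\varepsilon)+2\varepsilon\le2/\varepsilon$. This proves \eqref{eq:cell}. It also shows that the cell fires at most $2/\varepsilon^2+1$ times in total.

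In particular, $0\le x_v\le X$, and
\[
\|(w,y,x)\|^2\le K\eta^2\lambda^2\Big(4+\frac94+\frac4{\varepsilon^2}\Big)\le\frac{6K\eta^2\lambda^2H}{100n}\le\frac{R^2}4.
\]
Since also $\|\mu\|\le\eta t\zeta\le R/2$, the induction is complete. All iterates are interior points without ties, so the loss is differentiable at each of them.

\textbf{Step 5: Every cell settles by time $t_1$.} Call a cell \emph{settled} at a time $j>t_0$ if none of its available forms is violated. From step $t_0+2$ on, a step in which a cell does not fire creates no new violated form in it. For the trigger, this was shown in Step~4. For a driver, the step multiplies its value by $\gamma$, and its offset is positive. Hence a settled cell stays settled.

In part $(i)$, the same observation shows that a full window either contains a firing of the cell or ends with the cell settled. By \ref{e4}, the number of full windows is at least $H/(24n)\ge H/(50n)+2=2/\varepsilon^2+2$. So every cell is settled at time $t_1$.

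In part $(ii)$, some form fires in every step from $t_0+2$ on, until all cells are settled. There are at most $K(2/\varepsilon^2+1)\le\lfloor H/2\rfloor-1$ firings, so again every cell is settled at time $t_1$.

Now consider a selected cell whose three forms are available, at a time $j\ge t_1$. Its trigger must have fired, and neither driver is violated. Thus $|\tilde y|-\varepsilon\tilde x\le2\pi/(\eta\lambda)\le1/4$. By \eqref{eq:cell}, $\tilde x\ge1/(4\varepsilon)$, and so $x_v\ge X/16$. With \ref{e3}, this gives
\begin{equation}\label{eq:far}
u^{*\top}x^{(j)}\ge\frac K2\cdot\frac X{16}=16NX\qquad\text{for }t_1\le j\le t.
\end{equation}

\textbf{Step 6: The risk.} Let $\theta\in\Theta$ be any point with $u^{*\top}x\ge2NX$. For $\ell\in[N]\setminus V^*$, the definition of $\mathcal C_\ell$ includes the constraint $u^{*\top}x\le NX$. Therefore
\[
\dist(x,\mathcal C_\ell)\ge\frac{NX}{\sqrt K}=2\eta\lambda\sqrt{\frac H{100n}}\sqrt{\frac N{2^9}}\ge cr.
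\]
By \ref{e2}, these labels have total probability at least $N/(4n)\ge c$. The hinge terms are non-negative and $|m_\ell|\le\zeta R$ on $\Theta$. Hence
\[
F(\theta)\ge\frac\alpha2\|\theta\|^2+c\min\{\beta r^2,Lr\}-\zeta R.
\]
By \eqref{eq:far}, this applies to $\theta^{(t)}$. If $\alpha=0$, it also applies to $\bar\theta^{(t)}$, because $x^{(j)}\ge0$ for all $j$ and $t-t_1\ge t/8$.

On the other hand, $F(0)=0$. At time $t$, all cells are settled, so both the hinge terms and the penalties vanish on the training set. Thus $\hat F(\theta^{(t)})\le\frac\alpha2\|\theta^{(t)}\|^2+\zeta R$. The constant $c$ does not depend on $\zeta$, so choosing $\zeta$ small enough proves Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Corollary~\ref{cor:gap}}
The hypotheses give $\alpha\eta\le1$, $\nu\eta\le\tau/n\le1/\sqrt n$, and $\eta\tau\le\tau^2/n\le1$. The upper bound follows from Theorem~\ref{thm:upper} and $\Lambda\le\sqrt P$. Theorem~\ref{thm:lower}$(i)$, with $r=\sqrt{\eta\tau}$, gives the first term of the lower bound. The second term is attained by $f(\theta;z)=z+\frac\alpha2\|\theta\|^2$, where $z$ is a random sign.\qed

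\section{Proofs of results in Section~\ref{sec:app}}\label{pf:app}
\subsection{Proof of Theorem~\ref{thm:tuned}}
Here $\tau=\eta t$. Subtracting $f(0;z)$ from the loss changes neither the iterates nor the excess risk, so we may take $B=2$. Let $\theta^*$ minimize $F$. For both algorithms, $\E[f_j(\theta^{(j-1)})-f_j(\theta^*)]=\E\hat F(\theta^{(j-1)})-F(\theta^*)$. Summing \eqref{eq:explicit} with $u=\theta^*$ and using convexity, we obtain $\E\hat F(\bar\theta^{(t)})-F(\theta^*)\le1/(2\tau)+\eta/2$. Since $\nu\eta\le\tau/n$, Theorem~\ref{thm:upper} gives
\[
\E F(\bar\theta^{(t)})-F(\theta^*)\le C\Big(\frac1\tau+\min\Big\{\frac{\beta\tau^2}t,\frac\tau{\sqrt t}\Big\}+\frac{\Lambda\tau}n+\frac1{\sqrt n}\Big).
\]
Choose $\eta$ so that $1/\tau=\max\{\varepsilon_t,\sqrt{\Lambda/n}\}$. Then every term is $O(1/\tau)$, which proves the upper bound.

For the lower bound, fix any $\eta>0$. Suppose first that $\tau\le1/\varepsilon_t$. Take $f(\theta;z)=-\varepsilon_t\theta/2$ on $[-1,1]$. All iterates are at most $1/2$, so the excess risk is at least $\varepsilon_t/4$.

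Suppose next that $\tau>1/\varepsilon_t$. Theorem~\ref{thm:lower} applies with $r\ge\min\{1,1/(\varepsilon_t\sqrt t)\}$. The definition of $\varepsilon_t$ and $\beta\ge1$ give $r\ge\varepsilon_t$ and $\beta r^2\ge\varepsilon_t$. As the excess risk is non-negative, its expectation is at least $c\varepsilon_t$.

Finally, $c/\sqrt n$ is the classical lower bound for any learner on the linear losses $z\theta$, with $z\in\{-1,1\}$ and $\theta\in[-1,1]$ \cite{ny83}.\qed

\subsection{Proof of Theorem~\ref{thm:erm}}
Let $\phi$ minimize $\hat F$, and let $\phi'$ be the minimizer after one sample is replaced. Strong convexity gives $\alpha\|\phi-\phi'\|^2\le\frac{2L}n\|\phi-\phi'\|$, so $\phi$ is $s$-stable with $s=2L/(\alpha n)$. It also gives $\Theta_\varepsilon\subseteq\cB_r(\phi)$ with $r=\sqrt{2\varepsilon/\alpha}$. For $\theta\in\Theta_\varepsilon$ and the minimizer $\theta^*$ of $F$,
\[
F(\theta)=\hat F(\theta)-\Delta(\theta)\le\hat F(\theta^*)+\varepsilon-\Delta(\phi)+|\Delta(\theta)-\Delta(\phi)|.
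\]
Take the supremum over $\theta$ and then the expectation. By Lemma~\ref{lem:stable} and Theorem~\ref{thm:local} with $q=1$, the excess over $F(\theta^*)$ is at most
\[
\varepsilon+\frac{C\beta\varepsilon}\alpha+C\Lambda L\sqrt{\frac\varepsilon{\alpha n}}+\frac{C\Lambda L^2}{\alpha n}.
\]
The third term is at most $C\varepsilon+C\Lambda^2L^2/(\alpha n)$, which proves the theorem.\qed

\section{Comparison with existing bounds}
The table lists the dependence on $\eta$ and $t$ for multi-pass SGD with $b=1$ on the unit ball. We set $L=\beta=1$ and $B=O(1)$, and omit logarithms of $n$ and the additive term $1/\sqrt n$. Lower bounds are capped at a constant. The last row assumes $\alpha\le1/4$ and $t\ge1/(\alpha\eta)\ge C\nu n$.
\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Objective & Upper bound & Lower bound\\\hline
\cite{hrs16} & Convex \& smooth & $\eta t/n$ & --\\\hline
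\cite{bfgt20,vkl25} & Convex \& non-smooth & $\eta\sqrt t+\eta t/n$ & $\eta\sqrt t$ (excess risk), $P=e^{\Omega(n)}$\\\hline
Thms~\ref{thm:upper} \& \ref{thm:lower} & Convex, $P$ pieces & $\eta^2t+\sqrt{\log(2P)}\,\eta t/n$ & $\eta^2t$, $P=2$\\\hline
\cite{pse22} & $P$ strongly convex pieces & $\sqrt{\log(2P)/(\alpha\eta n)}$ & --\\\hline
Thms~\ref{thm:upper} \& \ref{thm:lower} & Strongly convex, $P$ pieces & $\eta/\alpha+\sqrt{\log(2P)}/(\alpha n)$ & $\eta/\alpha$, $P=2$\\\hline
\end{tabular}
\end{center}

\end{document}
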